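# Which Rules Can Be Learned from Facts? An Exact Law for the Reversal Curse and Chain-of-Thought at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model trained on "$A\to B$" often fails to infer "$B\gets A$", and one trained on "$A\to B$" and "$B\to C$" often fails to connect $A$ with $C$. Existing proofs of these failures treat one task at a time in simplified models. We determine the best achievable accuracy for every rule built from one-to-one relations by composition and inversion. The optimum is over networks of any depth and width whose input and output embeddings are untied and trained from random initialization.

Consider random relations on $n$ entities. Suppose that a fraction $\delta$ of the entities occur in identity sentences "$A$ is $A$", and that the number of demonstrations of the rule is between $\operatorname{polylog} n$ and $o(n)$. Then the optimal accuracy converges to $\delta^{b}$, where $b$ is an integer read off from the rule. It equals $2$ for reversal, $k-1$ for $k$-hop composition, and $0$ for an infinite family of alternating rules. A second exponent governs chain-of-thought (COT): it removes the obstruction to composition, but no COT of length $o(n)$ improves reversal. A bilinear model of polylogarithmic width trained by gradient descent attains all these optima. With tied embeddings, the same model learns every rule without identity sentences.

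## 1 Introduction

Language models store facts more easily than they draw conclusions from them. The reversal curse [2, 3] is the failure to answer a stored fact in the opposite direction. A related failure occurs when two separately stored facts must be composed without writing down the intermediate entity [10, 11].

Zhu et al. [1] proved both failures for a reparameterized one-layer transformer by following its training dynamics. They left three problems open: to characterize such reasoning tasks in a unified way, to handle entities with several tokens, and to handle more than one layer. Later work showed, again for simplified models, that identity sentences can remove the failures [4, 5, 6]. These results do not say whether a deep network could overcome the failures by itself, or which other rules are affected.

We answer these questions for models that learn their entity embeddings from the facts. An untied model holds two vectors for each entity, one for reading it and one for predicting it. A fact couples the input vector of its subject with the output vector of its object. Following a rule through the facts may require passing between the two vectors of a single entity, and we call such a passage a *break*. Our contributions are as follows.

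- **An impossibility theorem for any depth.** For a rule of length $k$ with $b$ breaks and $m$ demonstrations, every untied network has accuracy at most $\delta^b+(k+1)^2(m+2)/n$ (Theorem 2). The bound does not depend on the architecture or the training time, and it covers the standard optimizers. On the datasets of [1], the correct answer is ranked exactly at chance for any number of demonstrations (Theorem 4).
- **A matching analysis of gradient descent.** A bilinear model with trained embeddings learns every rule without breaks, on every knowledge base of one-to-one relations, from polylogarithmically many demonstrations (Theorem 1). It follows that $\delta^b$ is the exact optimum (Theorem 3), so depth cannot improve the limiting accuracy.
- **The exact benefit of COT.** Breaks are of two kinds. COT eliminates one kind and leaves the cost of the other unchanged (Theorem 3).
- **Multi-token entities.** The impossibility theorem extends to a family of multi-token names in which every token may be shared by many entities (Proposition 1).

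### 1.1 Related works

**Reversal curse.** The closest positive result is due to Ma et al. [4], who show that identity sentences break the curse in a one-layer transformer. Their theorem concerns the solution, assumed unique, of a nuclear-norm program. It uses one-hot entity embeddings and sets the reverse relation's embedding to the negative of the forward one. Wang and Sun [8] observe that transformers with one embedding per concept can learn reversal, and they remark that untied models need dedicated data to bind input and output embeddings. Kim et al. [9] find bilinear structure in models that reverse successfully.

**Composition and out-of-context reasoning.** Lin et al. [5] attribute two-hop failure to the missing link between a token's input and output roles, and they introduce identity sentences, or *identity bridges*, to supply it. The intuition behind our breaks is thus present in [5, 8]. Xu et al. [6] prove that bridges are necessary and sufficient for two-hop reasoning in a stylized model. Huang et al. [7] explain a form of analogical inference through matrix factorization. Choi et al. [13] analyze trained embeddings for low-rank transition laws, with a conditional transfer guarantee under tying. To our knowledge, no earlier result classifies all rules or gives matching bounds over networks of arbitrary depth.

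**Lower bounds from symmetry.** Equivariance of training is an established source of lower bounds [14, 15, 16], including for tasks on tokens [17, 18]. We apply it to relabelings of the outputs that leave the inputs fixed. A switching argument then handles identity sentences, demonstrations and adaptive generation.

**Training dynamics of relational embeddings.** Our bilinear model has the RESCAL form [19]. Representing paths by matrix products goes back to [20, 21], and Chen et al. [22] interpret gradient descent on entity embeddings as message passing. We control this process at finite width under the full softmax loss and derive a generalization guarantee from it.

## 2 Preliminaries

**Basic notations.** The entities are the tokens in $[n]=\{1,\dots,n\}$. The vocabulary also contains relation tokens, a query token $\star$, and possibly other tokens. A permutation of the entities is understood to fix all other tokens. Logarithms are natural, and $0^0=1$.

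**Auto-regressive models.** An *example* $X\mapsto y$ consists of a prompt $X$ and a label token $y$. A model gives a next-token distribution $p(\cdot\mid X)$, and its loss on the example is $-\log p(y\mid X)$. A training set is a finite list of examples.

**Relations and rules.** A *relation* $r\in[R]$ is an injective map $f_r$ from a subset of $[n]$ into $[n]$. Its *facts* are the examples $(x,r)\mapsto f_r(x)$. As in [1], the loss of a fact is taken on its answer.

A *letter* is a symbol $r$, of sign $+$, or $r^{-1}$, of sign $-$. We set $f_{r^{-1}}=f_r^{-1}$. A *rule* is a sequence $w=(s_1,\dots,s_k)$ of $k\ge1$ letters with $s_{i+1}\ne s_i^{-1}$ for all $i$. Its *walk* from $x$ is
$$x_0=x,\qquad x_i=f_{s_i}(x_{i-1}),$$
and its answer is $f_w(x)=x_k$ whenever all the steps are defined. Reversal is the rule $(r^{-1})$, and two-hop composition is $(r_1,r_2)$.

**Breaks.** Let $\chi_i$ be the sign of $s_i$, and put $\chi_0=\chi_{k+1}=-$. An index $i\in\{0,\dots,k\}$ is a *break* if $\chi_i=\chi_{i+1}$. The break is *positive* or *negative* according to this common sign. We write $b(w)$ for the number of breaks and $b_-(w)$ for the number of negative breaks. Thus $b(w)=0$ exactly when the signs of $w$ are $+,-,+,\dots,-,+$.

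To interpret this definition, note that a step of sign $+$ leads from an input embedding to an output embedding, and a step of sign $-$ leads the other way. The question supplies an input embedding, and the answer requires an output embedding. At a positive break the walk must pass from the output embedding of $x_i$ to its input embedding. At a negative break it must pass from input to output.

## 3 Bilinear Models

We begin with what gradient descent can learn. The relations in this section are arbitrary.

**Datasets.** The training set contains all facts of $f_1,\dots,f_R$ and $m$ demonstrations $(x,\star)\mapsto y$. The pairs $(x,y)$ are drawn independently from a distribution $\mu$ on $[n]^2$ under which $y=f_w(x)$ whenever $f_w(x)$ is defined. Elsewhere $y$ is arbitrary. The learner is not given $w$.

**Bilinear model.** Each entity has an input embedding $\mathbf e_x\in\mathbb R^d$ and an output embedding $\mathbf u_x\in\mathbb R^d$. In the *tied* model they are the same parameter. The logit of $y$ is
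$$\mathbf u_y^\top M_r\mathbf e_x\quad\text{after the prompt }(x,r),\qquad \mathbf u_y^\top\Theta\,\mathbf e_x\quad\text{after the prompt }(x,\star),$$
and the softmax ranges over all $n$ entities. The embeddings are initialized independently and uniformly on the unit sphere. The matrices $M_r$ are independent Haar orthogonal matrices and stay fixed.

Training has two stages.

1. Run $T$ steps of gradient descent on the embeddings, with step size $\eta$, on the sum of the losses of the facts.
2. Freeze the embeddings. Run one pass of SGD on $\Theta$ over the demonstrations, from $\Theta_0=0$ with step size $\eta'$. Return a uniformly random iterate among $\Theta_0,\dots,\Theta_{m-1}$.

**Theorem 1 (Gradient descent learns rules).** *Fix $R$, $k$ and $\eta\in(0,1]$. There is a constant $C$ such that, for all large $n$ and all $m\ge\log^C n$, one can choose $d\le\log^C n$, $T\le C\log\log n$ and $\eta'$ with the following property. Take any relations, any rule $w$ of length at most $k$, and any $\mu$ as above. Assume that $b(w)=0$ or that the model is tied. Then:*

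*(i) With probability at least $1-1/n$, every fact is predicted with probability at least $1-C/\sqrt{\log n}$.*

*(ii) In expectation over training and a fresh pair $(x,y)\sim\mu$,*
$$\mathbb E\Big[\mathbf 1\{f_w(x)\text{ is defined}\}\,\big(1-p(y\mid x,\star)\big)\Big]\le \frac{C}{\log n}.$$

The proof is in Appendix A. During the first stage, each embedding becomes approximately a nonnegative combination of the initial embeddings of nearby entities. Each of these is rotated by the product of the matrices along the connecting path. Different paths give nearly orthogonal vectors, so the embeddings record paths that never occur as training examples. The second stage learns to read out the path specified by $w$.

## 4 Multi-Layer Transformers

We now show that no untied network does better. An *untied learner* is a network together with a training procedure that satisfy three conditions.

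- **Architecture.** The logit of $y$ after the prompt $(x_1,\dots,x_t)$ is $\langle\mathbf u_y,h_W(\mathbf e_{x_1},\dots,\mathbf e_{x_t})\rangle$. Here $h_W$ is any network with parameters $W$, and $(\mathbf e_x)$, $(\mathbf u_y)$ and $W$ are separate parameters.
- **Initialization.** The entities' input embeddings are i.i.d., and so are their output embeddings. These two families and the remaining parameters are mutually independent, and independent of the data.
- **Optimization.** The optimizer sees the data through losses and gradients on batches, which are selected by position in the training list. Its updates may depend on the whole history. They commute in law with permuting the entities' input embeddings and, separately, their output embeddings.

This class includes untied transformers of any depth and width, with MLPs, normalization, positional encodings or looped layers. All parameters may be trained, for any length of time. SGD, momentum, AdamW, gradient clipping and staged training are all allowed. The untied model of Section 3 also belongs to the class.

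For permutations $\sigma,\tau$ of the entities, let $\mathcal D^{\sigma,\tau}$ be obtained from $\mathcal D$ by applying $\sigma$ to all prompt tokens and $\tau$ to all labels.

**Lemma 1 (Relabeling).** *If an untied learner produces $p$ from $\mathcal D$ and $p'$ from $\mathcal D^{\sigma,\tau}$, then the families $(p(y\mid X))_{X,y}$ and $(p'(\tau y\mid\sigma X))_{X,y}$ have the same law.*

*Proof.* Given a parameter vector, move $\mathbf e_x$ to index $\sigma x$ and $\mathbf u_y$ to index $\tau y$. The loss of each relabeled example at the moved parameters equals the loss of the original example at the original parameters. The gradients are therefore moved in the same way. The move preserves the law of the initialization and commutes in law with each update. The claim follows by induction on the number of updates. ∎

### 4.1 Main results

**Datasets.** Let $f_1,\dots,f_R$ be independent uniform permutations of $[n]$. Independently, place each entity in a set $S$ with probability $\delta$. The training set lists:

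- all facts, in a fixed order of their prompts;
- the identity sentences $(x,\mathrm{id})\mapsto x$ for $x\in S$, in increasing order;
- $m$ demonstrations of the rule $w$, from independent uniform starting entities.

A demonstration may be the single example $(x_0,\star)\mapsto x_k$. More generally, it may be any fixed template of examples whose entity slots are filled with entities of the walk $x_0,\dots,x_k$. This allows fully worked solutions.

At test time the model receives $(x,\star)$ for a fresh uniform $x$. It samples $Q$ intermediate tokens, appending each one to its prompt, and then samples an answer. Its *accuracy* is the probability, over all the randomness, that the answer is $f_w(x)$. Direct answering is the case $Q=0$.

**Theorem 2 (Impossibility at any depth).** *Let $w$ have length $k$. Put $b=b(w)$ if $Q=0$, and $b=b_-(w)$ if $Q>0$. Every untied learner has accuracy at most*
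$$\delta^{\,b}+\frac{(k+1)^2(m+Q+2)}{n}.$$

The proof, in Appendix B.1, also covers greedy decoding with uniformly broken ties. Combined with Theorem 1, this bound gives our main result, proved in Appendix B.2.

**Theorem 3 (Optimal accuracy).** *Fix $R$, a rule $w$ of length $k$, and $\delta\in[0,1]$. There is a constant $C$ such that the following hold as $n\to\infty$ with $\log^C n\le m=o(n)$.*

*(a) The supremum of the accuracy over untied learners that answer directly converges to $\delta^{\,b(w)}$.*

*(b) If up to $Q_n$ intermediate tokens and worked demonstrations are allowed, where $k\le Q_n=o(n)$, the supremum converges to $\delta^{\,b_-(w)}$.*

*(c) With tied embeddings, accuracy tending to $1$ is achievable by direct answering, even when $\delta=0$.*

*Each limit is attained by a bilinear model of polylogarithmic width trained as in Section 3. In (b), it has one matrix $\Theta$ for each generated token.*

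| Rule | Untied, direct | Untied, COT | Tied |
|---|---|---|---|
| Reversal $(r^{-1})$ | $\delta^2$ | $\delta^2$ | $1$ |
| Two hops $(r_1,r_2)$ | $\delta$ | $1$ | $1$ |
| $k$ hops $(r_1,\dots,r_k)$ | $\delta^{k-1}$ | $1$ | $1$ |
| $(r_1,r_2^{-1})$ | $\delta$ | $\delta$ | $1$ |
| $(r_1,r_2^{-1},r_3)$ | $1$ | $1$ | $1$ |

*Table 1: Limiting optimal accuracy for several rules.*

At $\delta=0$, Theorem 3 is a dichotomy: a rule is learnable by direct answering if it has no breaks, and otherwise every untied learner has vanishing accuracy. Neither the length of a rule nor the presence of an inverse decides this. The last rule in Table 1 has three steps, one of them backward, and it needs no identity sentences.

### 4.2 Chain-of-thought

When a model generates an entity, it selects an output embedding and then receives the matching input embedding. The decoding loop thus performs exactly the passage required at a positive break. Composition has only positive breaks, which is why COT resolves it.

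A negative break requires the opposite passage. The model would have to find the output embedding that leads back to a given input embedding, and Theorem 2 shows that $o(n)$ attempts do not help. This is consistent with the finding of [3] that COT helps with several kinds of knowledge manipulation while inverse search remains hard.

### 4.3 Arbitrarily many demonstrations

In the datasets of [1], the held-out facts form disjoint chains. In that case no restriction on the number of demonstrations is needed.

**Theorem 4 (Exact chance).** *Let $b(w)\ge1$. Take $N$ walks $(x_0^j,\dots,x_k^j)$ of $w$, for $j\in[N]$, whose entities are all distinct. Let the training set consist of the $k$ facts along each walk, together with any other examples that do not mention these entities, in uniformly shuffled order. Then for every untied learner and every $j$, the random vector*
$$\big(p(x_k^{j'}\mid x_0^j,\star)\big)_{j'\in[N]}$$
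*is exchangeable. In particular, the correct answer has expected probability at most $1/N$. With random tie-breaking, its rank among the $N$ candidates is uniform.*

Taking $w=(r^{-1})$ and $w=(r,r)$ gives the reversal and two-hop failures of [1] for untied transformers of any depth, at every step of training. The proof is in Appendix B.3.

### 4.4 Multi-token entities

Let $\mathcal P$ be any nonempty finite set of strings of a common length over tokens outside $[n]$. Let the entities now be all names in $\mathcal P\times[n]$, such as all combinations of a given name and a family name. Every token may then be shared by many entities. The conditions on an untied learner are imposed on the last tokens $[n]$.

The relations are independent uniform permutations of the names. The set $S\subseteq[n]$ is drawn as before, and identity sentences are given for all names ending in $S$. Answers are trained token by token with teacher forcing. At test time the model generates a whole name after its $Q$ intermediate tokens.

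**Proposition 1.** *The bound of Theorem 2 holds in this setting, with $n$ the number of last tokens.*

The proof is in Appendix B.4.

## 5 Conclusions

For untied models that learn their entity embeddings from random facts, the number of breaks determines how accurately a rule can be learned. Reversal and multi-hop composition are instances of one formula. Depth does not improve its value, COT removes exactly the positive breaks, and tying removes all of them.

Three limitations point to further work. (1) Theorem 2 takes the loss on the answers of facts. Pre-training that teaches copying, or a loss on tokens after the answer, can reveal the correspondence between input and output embeddings. Our bounds therefore do not explain every failure observed in pre-trained models. (2) The optima are attained by a specific model with staged training, and the exponent in our polylogarithmic bounds is large. Standard transformers may fall short of these optima, as tied ones do on two-hop questions in [12]. It remains open when they attain them. (3) For multi-token names we prove only the impossibility bound, and only for product sets of names.

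## A Missing Proofs of Section 3

We choose
$$T=\Big\lceil\frac{\log\log n}{\log(1+\eta/2)}\Big\rceil+1,\qquad K=(1+17R)^T,\qquad \epsilon=(6K^3\log n)^{-2},$$
$$\ell=2T+k,\qquad d=\lceil C_0\,\ell^4\epsilon^{-2}\log n\rceil,$$
where $C_0$ is a sufficiently large constant depending on $R$. The quantities $K$, $1/\epsilon$ and $d$ are at most fixed powers of $\log n$. Throughout, $n$ is large, so that $\epsilon\ge1/n$ and $T\ge k$.

Let $V$ index the embedding vectors. It contains two elements $x^{\rm in},x^{\rm out}$ for each entity, which are identified in the tied model. Write $z_v(t)$ for the embedding with index $v$ after $t$ steps.

Let $\mathbb F$ be the free group on $[R]$, with identity $1$ and reduced word length $|\cdot|$. We identify a sequence $(s_1,\dots,s_j)$ with the product $s_j\cdots s_1$. Setting $M_{r^{-1}}=M_r^\top$ extends $r\mapsto M_r$ to a homomorphism $g\mapsto M_g$ from $\mathbb F$ to the orthogonal group.

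### A.1 Initialization

**Lemma 2 (Near orthogonality).** *With probability at least $1-1/n$,*
$$|\langle z_u(0),M_gz_v(0)\rangle|\le\epsilon$$
*for all $u,v\in V$ and $|g|\le\ell$ such that $u\ne v$ or $g\ne1$.*

*Proof.* We use the spherical cap bound [23]: if $\zeta$ is uniform on the unit sphere of a $D$-dimensional subspace and $\|a\|\le1$, then $\Pr(|\langle\zeta,a\rangle|>t)\le2e^{-Dt^2/2}$. For $u\ne v$, the vector $z_u(0)$ is independent of $M_gz_v(0)$, so the failure probability is at most $2e^{-d\epsilon^2/2}$.

Now let $u=v$, and let $g=s_j\cdots s_1$ be reduced with $j\ge1$. Put $a_0=z_v(0)$ and $a_i=M_{s_i}a_{i-1}$. Let $A_i=\operatorname{span}(a_0,\dots,a_i)$, with $A_{-1}=\{0\}$. Let $\beta_i=\|P_{A_{i-1}}a_i\|$, where $P$ denotes orthogonal projection, so that $\beta_0=0$.

Reveal the vectors $a_i$ in order. Before step $i$, the matrix $M=M_{s_i}$ has been revealed only on the subspace
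$$Y=\operatorname{span}\big(\{a_{l-1}:l<i,\ s_l=s_i\}\cup\{a_l:l<i,\ s_l=s_i^{-1}\}\big).$$
Since $g$ is reduced, $Y\subseteq A_{i-2}$. Conditionally, $M$ restricts to a uniformly random isometry from $Y^\perp$ onto $(MY)^\perp$. Hence $a_i=MP_Ya_{i-1}+c\zeta$, where $0\le c\le1$ and $\zeta$ is uniform on the unit sphere of a subspace of dimension at least $d-\ell\ge d/2$. It follows that
$$\beta_i\le\beta_{i-1}+\|P_{A_{i-1}}\zeta\|.$$
Apply the cap bound with $t=\epsilon\ell^{-3/2}$ to an orthonormal basis of $A_{i-1}$. The last term is then at most $\epsilon/\ell$, except with probability $2\ell e^{-d\epsilon^2/(4\ell^3)}$. If this holds at every step, then $|\langle a_0,a_j\rangle|\le\beta_j\le\epsilon$.

There are at most $4n^2(2R+1)^\ell$ triples $(u,v,g)$. Each fails with probability at most $2\ell^2n^{-C_0\ell/4}$, and a union bound completes the proof. ∎

From now on we fix an initialization that satisfies Lemma 2.

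### A.2 Training dynamics

Form a labeled graph on $V$. Each fact $(x,r)\mapsto y$ contributes an arc $x^{\rm in}\to y^{\rm out}$ labeled $r$ and the opposite arc labeled $r^{-1}$. Since the relations are injective, each vertex has at most one incoming and one outgoing arc with a given label.

Write $g\cdot v$ for the endpoint of the path from $v$ spelled by the reduced word $g$, if that path exists. Two consecutive arcs labeled $s$ and $s^{-1}$ return to their starting vertex. So any walk from $v$ whose label reduces to $g$ ends at $g\cdot v$.

For an arc $\alpha$ coming from the fact $(x,r)\mapsto y$, let $q_\alpha(t)=1-p_t(y\mid x,r)$. The negative gradient of this fact's loss is $q_\alpha(t)$ times the gradient of the correct logit, minus the probability-weighted gradients of the wrong logits. Therefore
$$z_v(t+1)=z_v(t)+\eta\sum_{\alpha:\,v'\xrightarrow{s}v}q_\alpha(t)\,M_sz_{v'}(t)-\eta\,\xi_v(t).\tag{1}$$
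The wrong logits contribute the term $\xi_v(t)$. If $v=x^{\rm in}$, this term contains
$$M_r^\top\sum_{y\ne f_r(x)}p_t(y\mid x,r)\,z_{y^{\rm out}}(t)$$
for each $r$ defined at $x$. If $v=y^{\rm out}$, it contains
$$M_r\sum_{x\in\operatorname{dom}f_r:\ f_r(x)\ne y}p_t(y\mid x,r)\,z_{x^{\rm in}}(t)$$
for each $r$. In the tied model both kinds occur, so there are at most $2R$ such terms.

We compare (1) with a recursion in the Hilbert space with orthonormal basis $\{[v,h]:v\in V,\ h\in\mathbb F\}$. The group acts on this space by $g[v,h]=[v,gh]$. Using the *actual* coefficients $q_\alpha(t)$, define
$$\phi_v(0)=[v,1],\qquad \phi_v(t+1)=\phi_v(t)+\eta\sum_{\alpha:\,v'\xrightarrow{s}v}q_\alpha(t)\,s\,\phi_{v'}(t).\tag{2}$$
By induction, the following hold for $t\le T$.

- The coordinates of $\phi_v(t)$ are nonnegative and nondecreasing in $t$.
- $\|\phi_v(t)\|_1\le(1+2R)^t\le K$.
- $\phi_v(t)$ is supported on elements $[v',h]$ with $|h|\le t$ and $h\cdot v'=v$.

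Suppose that $[v',h]$ lies in the supports of both $\phi_u(t)$ and $g\phi_v(t)$. Then $h\cdot v'=u$ and $(g^{-1}h)\cdot v'=v$. Going from $v$ back to $v'$ and on to $u$ gives a walk whose label reduces to $g$. Hence
$$\langle\phi_u(t),g\phi_v(t)\rangle=0\quad\text{unless}\quad g\cdot v=u.\tag{3}$$
In particular, the vectors $\phi_v(t)$, $v\in V$, are pairwise orthogonal.

**Lemma 3 (Tracking).** *For all $t\le T$, $u,v\in V$ and $|g|\le k$, we have $\|z_v(t)\|\le2K$ and*
$$\big|\langle z_u(t),M_gz_v(t)\rangle-\langle\phi_u(t),g\phi_v(t)\rangle\big|\le\frac1{\log n}.\tag{4}$$

*Proof.* Define a linear map by $\Psi[v,h]=M_hz_v(0)$. It satisfies $\Psi(ga)=M_g\Psi a$ and $\|\Psi a\|\le\|a\|_1$. If $a$ and $a'$ are supported on words of length at most $T$ and $T+k$ respectively, then Lemma 2 gives
$$|\langle\Psi a,\Psi a'\rangle-\langle a,a'\rangle|\le\epsilon\|a\|_1\|a'\|_1.\tag{5}$$
Let $\Delta_t=\max_v\|z_v(t)-\Psi\phi_v(t)\|$. We prove by induction that
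$$\Delta_t+K\sqrt{2\epsilon}\le(1+17R)^tK\sqrt{2\epsilon}.\tag{6}$$
This holds at $t=0$, since $\Delta_0=0$. Assume it holds at time $t\le T$. Then $\Delta_t\le K^2\sqrt{2\epsilon}\le1$, so $\|z_v(t)\|\le2K$. By (5), the left side of (4) is at most
$$\epsilon K^2+2K\Delta_t+\Delta_t^2\le6K^3\sqrt\epsilon=\frac1{\log n}.$$
So both conclusions hold at time $t$.

By (3) and (4), every wrong logit of a fact lies in $[-1,1]$, and every correct logit is at least $-1$. Each wrong label therefore has probability at most $e^2/n$.

Each term of $\xi_v(t)$ is thus an orthogonal matrix applied to a sum $\sum c_{v'}z_{v'}(t)$ over at most $n$ distinct indices, with $0\le c_{v'}\le e^2/n$. The vector $a=\sum c_{v'}\phi_{v'}(t)$ satisfies $\|a\|_1\le e^2K$. By orthogonality, it also satisfies $\|a\|_2^2\le e^4K^2/n$. Then (5) and $\epsilon\ge1/n$ give $\|\Psi a\|\le e^2K\sqrt{2\epsilon}$. Consequently,
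$$\|\xi_v(t)\|\le2Re^2\big(\Delta_t+K\sqrt{2\epsilon}\big)\le15R\big(\Delta_t+K\sqrt{2\epsilon}\big).$$
Subtracting the image of (2) under $\Psi$ from (1) yields
$$\Delta_{t+1}\le(1+2R)\Delta_t+15R\big(\Delta_t+K\sqrt{2\epsilon}\big),$$
which gives (6) at time $t+1$. ∎

### A.3 Proof of Theorem 1

**The facts are learned.** Fix a fact $(x,r)\mapsto y$. Let $q(t)=1-p_t(y\mid x,r)$, and put
$$a(t)=\phi_{y^{\rm out}}(t),\qquad a'(t)=r\phi_{x^{\rm in}}(t),\qquad \lambda(t)=\langle a(t),a'(t)\rangle.$$
By (3) and (4),
$$e^{-3}\,ne^{-\lambda(t)}\le\frac{q(t)}{1-q(t)}\le e^{3}\,ne^{-\lambda(t)}.\tag{7}$$
In particular, $q(t)\ge1/2$ whenever $\lambda(t)\le\log n-3$.

By (2), we have $a(t+1)\ge a(t)+\eta q(t)a'(t)$ coordinatewise, and the same holds with $a$ and $a'$ exchanged. Also $\|a\|_2^2+\|a'\|_2^2\ge\max(2,2\lambda)\ge1+\lambda$. Since all coordinates are nonnegative,
$$1+\lambda(t+1)\ge(1+\eta q(t))(1+\lambda(t)).\tag{8}$$
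Thus $\lambda$ is nondecreasing, and $1+\lambda$ grows by a factor of at least $1+\eta/2$ while $\lambda\le\log n-3$. The choice of $T$ gives $\lambda(T-1)\ge\log n-3$.

We claim that $\lambda(T)\ge\log n+\frac12\log\log n$. This is clear if it already holds at time $T-1$. Otherwise (7) gives $q(T-1)\ge c/\sqrt{\log n}$ for an absolute constant $c>0$. Then (8) gives
$$\lambda(T)\ge\log n-3+\frac{c\eta(\log n-2)}{\sqrt{\log n}},$$
and the claim follows for large $n$. By (7), $q(T)\le e^3/\sqrt{\log n}$. This proves (i).

**The rule is recorded in the embeddings.** We first note that $w\cdot x^{\rm in}=y^{\rm out}$ if and only if $f_w(x)=y$. In the tied model this is immediate. In the untied model it holds because the signs of $w$ are $+,-,\dots,+$, so the path alternates between input and output vertices and ends at an output vertex.

Define $H(x,y)=\langle\phi_{y^{\rm out}}(T),w\phi_{x^{\rm in}}(T)\rangle$. By (3), $H(x,y)=0$ unless $y=f_w(x)$.

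For $t<k$, every fact has $\lambda(t)\le(1+2R)^{2k}\le\log n-3$, so every $q_\alpha(t)$ is at least $1/2$. Suppose that $f_w(x)$ is defined, and let $v_0=x^{\rm in},v_1,\dots,v_{|w|}$ be the path spelled by $w$. By induction using (2), the coefficient of $[v_0,s_t\cdots s_1]$ in $\phi_{v_t}(t)$ is at least $(\eta/2)^t$. The coefficient of $[v_0,w]$ in $w\phi_{v_0}(T)$ is at least $1$. Since coordinates are nonnegative and nondecreasing,
$$H(x,f_w(x))\ge\gamma:=(\eta/2)^k.\tag{9}$$

**A small gradient implies a small error.** Let $J(\Theta)=\mathbb E_\mu[-\log p_\Theta(y\mid x,\star)]$. Differentiating in the direction $M_w$ gives
$$-\langle\nabla J(\Theta),M_w\rangle=\mathbb E_\mu\Big[\mathbf u_y^\top M_w\mathbf e_x-\sum_{y'}p_\Theta(y'\mid x,\star)\,\mathbf u_{y'}^\top M_w\mathbf e_x\Big].$$
By (4), replacing each $\mathbf u_{y'}^\top M_w\mathbf e_x$ by $H(x,y')$ changes the right side by at most $2/\log n$. After this replacement, the bracket is zero if $f_w(x)$ is undefined. Otherwise, by (9), it is at least $\gamma(1-p_\Theta(y\mid x,\star))$. Since $\|M_w\|_F=\sqrt d$, every $\Theta$ satisfies
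$$\gamma\,\mathbb E_\mu\big[\mathbf 1\{f_w(x)\text{ is defined}\}(1-p_\Theta(y\mid x,\star))\big]\le\frac2{\log n}+\sqrt d\,\|\nabla J(\Theta)\|_F.\tag{10}$$

**SGD makes the gradient small.** We use the random-iterate argument of [24]. Put $G=8K^2$. By Lemma 3, $\|\mathbf u_y\mathbf e_x^\top\|_F\le G/2$. So every stochastic gradient has norm at most $G$, and the Hessian of $J$ has operator norm at most $G^2$. Hence
$$\mathbb EJ(\Theta_{t+1})\le\mathbb EJ(\Theta_t)-\eta'\,\mathbb E\|\nabla J(\Theta_t)\|_F^2+\tfrac12\eta'^2G^4.$$
Sum over $t<m$, use $J(0)=\log n$ and $J\ge0$, and take $\eta'=G^{-2}\sqrt{(\log n)/m}$. The returned iterate then satisfies
$$\mathbb E\|\nabla J(\Theta)\|_F^2\le\tfrac32G^2\sqrt{(\log n)/m}.$$
Suppose that $m\ge d^2G^4\log^5n$, which is a polylogarithmic requirement. Then $\sqrt d\;\mathbb E\|\nabla J(\Theta)\|_F\le2/\log n$, and (10) bounds the expected error by $4/(\gamma\log n)$. Adding the failure probability $1/n$ of Lemma 2 proves (ii). ∎

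## B Missing Proofs of Section 4

### B.1 Proof of Theorem 2

We may assume that $n\ge2k$, since otherwise the bound exceeds $1$. Call a break *eligible* if $Q=0$ or if it is negative. There are $b$ eligible breaks. Let $x_0,\dots,x_k$ be the test walk. Let $Z$ be the set of entities on the demonstration walks, and put $U=[n]\setminus(S\cup Z)$.

A correct answer implies at least one of the following events.

1. The test walk repeats an entity.
2. The test walk meets $Z$.
3. The test walk has no repeats, and $x_i\in S$ at every eligible break $i$.
4. For some eligible break $i$, the event $\mathcal A_i$ occurs: the walk has no repeats, $x_i\in U$, and the answer is correct.

**The first three events.** Reveal the test walk one step at a time. If $x_0,\dots,x_{j-1}$ are distinct, then $f_{s_j}(x_{j-1})$ has not yet been revealed, because $s_j\ne s_{j-1}^{-1}$. It is uniform over at least $n-k$ values. So the first event has probability at most
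$$\sum_{j=1}^k\frac j{n-k}\le\frac{k(k+1)}n.$$
Given the training set, each $x_i$ is uniform, and $|Z|\le(k+1)m$. So the second event has probability at most $(k+1)^2m/n$. The third has probability at most $\delta^b$, since $S$ is independent of the walk.

It remains to prove, for each eligible break $i$, that
$$\Pr(\mathcal A_i)\le\frac{2Q+k+1}{n}.\tag{11}$$
Given (11), the accuracy exceeds $\delta^b$ by at most
$$\frac{(k+1)\big(k+(k+1)m+2Q+k+1\big)}n\le\frac{(k+1)^2(m+Q+2)}n,$$
as required.

**Hiding the correspondence between inputs and outputs.** Draw $\tau$ uniformly among the permutations that fix $S$ pointwise, independently of everything else given $S$. Call $x$ the *input name* of an entity and $\tau x$ its *output name*.

Let $\mathcal D$ be the training set, and let $\mathcal D'$ be obtained by applying $\tau$ to its labels. Train $p'$ on $\mathcal D'$. By Lemma 1, we may take the model trained on $\mathcal D$ to be $p(y\mid X)=p'(\tau y\mid X)$. During generation, $p'$ emits tokens $o_1,\dots,o_{Q+1}$, and $\tau^{-1}o_t$ is appended to the prompt after step $t$. The answer is correct exactly when $o_{Q+1}=\tau x_k$.

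Put $\rho_r=\tau f_r$. These are independent uniform permutations, and they are independent of $(S,\tau)$. The facts of $\mathcal D'$ are $(x,r)\mapsto\rho_r(x)$, and its identity sentences are those of $\mathcal D$. The steps of any walk are characterized by
$$\tau x_j=\rho_r(x_{j-1})\ \text{ if }s_j=r,\qquad x_j=\rho_r^{-1}(\tau x_{j-1})\ \text{ if }s_j=r^{-1}.\tag{12}$$

Condition on $S$, the permutations $\rho_r$, the demonstration walks, the restriction of $\tau$ to $Z$, the predictor $p'$, and the random seed used for decoding. Let $\mathcal T$ be the set of permutations that agree with $\tau$ on $S\cup Z$. By (12), all members of $\mathcal T$ give the same demonstration walks and the same $\mathcal D'$. Moreover, $p'$ depends only on $\mathcal D'$ and independent randomness. Therefore $\omega=(x_0,\tau)$ is conditionally uniform on $[n]\times\mathcal T$, and it determines the test walk and all emitted tokens. Put $N=|U|$.

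**The switching.** For $\omega\in\mathcal A_i$, let $t$ be the first index $t\le Q$ with $o_t=\tau x_i$. If there is none, let $t=Q+1$. Call $z\in U$ *admissible* if
$$z\notin\{x_l:l\ne i\}\qquad\text{and}\qquad\tau z\notin\{o_1,\dots,o_{t-1}\}.$$
The entity $x_i$ is itself admissible, so there are at least $L=\max(1,N-k-Q)$ admissible entities. For each of them define
$$\tau'=\tau\circ(x_i\ z),\qquad\omega'=(x_0,\tau'),$$
where $(x_i\ z)$ exchanges $x_i$ and $z$. Since both entities lie in $U$, we have $\tau'\in\mathcal T$.

We claim that the map $(\omega,z)\mapsto(\omega',t)$ is injective. To prove this, we reconstruct $(\omega,z)$ from its image.

The inverses of $\tau$ and $\tau'$ agree on $o_1,\dots,o_{t-1}$. So generation under $\omega'$ emits the same first $t$ tokens as generation under $\omega$, and we recover $o_t$. Also, $\tau'$ agrees with $\tau$ at every $x_l$ with $l\ne i$, so it converts correctly between the two names of each of these entities.

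Start from $x_0$ and follow steps $1,\dots,i$ by (12), converting names only at indices $l<i$. This recovers the input name $x_i$ if the break is negative, and the output name $\tau x_i$ if it is positive. We recover the other name as follows.

- If $t\le Q$, then the break is negative, and $o_t=\tau x_i$ is the other name.
- If $t=Q+1$, then $o_t=\tau x_k$. Undo steps $k,\dots,i+1$ by (12), converting names only at indices $l>i$. This recovers $\tau x_i$ if the break is negative, and $x_i$ if it is positive.

In either case we know both $x_i$ and $\tau x_i$. Then $z=\tau'^{-1}(\tau x_i)$ and $\tau=\tau'\circ(x_i\ z)$, which proves the claim.

**Counting.** The $i$-th entity of the walk determined by $\omega'$ is $x_i$ for a negative break and $z$ for a positive break. In both cases it lies in $U$. For each member of $\mathcal T$, the map from the starting entity to the $i$-th entity is a bijection. So exactly $N|\mathcal T|$ elements of $[n]\times\mathcal T$ have their $i$-th entity in $U$. It follows that
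$$|\mathcal A_i|\le N|\mathcal T|\qquad\text{and}\qquad L\,|\mathcal A_i|\le(Q+1)N|\mathcal T|.$$
The conditional probability of $\mathcal A_i$ is therefore at most
$$\frac Nn\min\Big(1,\frac{Q+1}L\Big).$$
If $N\le2Q+k+1$, this gives (11) directly. For $N\ge2Q+k+1$, the function $N(Q+1)/(N-k-Q)$ is decreasing and equals $2Q+k+1$ at the left endpoint, so (11) holds again. ∎

### B.2 Proof of Theorem 3

The upper bounds in (a) and (b) follow from Theorem 2 and the inequality $b_-(w)\le b(w)$. Part (c) is Theorem 1 for the tied model, because $f_w$ is defined everywhere. It remains to attain the limits in (a) and (b).

**Part (a).** Treat the identity map on $S$ as an additional relation $\mathrm{id}$. Form a rule $\tilde w$ by inserting $\mathrm{id}^{-1}$ at each positive break of $w$ and $\mathrm{id}$ at each negative break. This rule has length at most $2k+1$ and has no breaks. The value $f_{\tilde w}(x)$ is defined exactly when $x_i\in S$ at every break $i$ of $w$, and it then equals $f_w(x)$.

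Condition on the relations and on $S$. Apply Theorem 1 to $\tilde w$, with $\mu$ the law of $(x,f_w(x))$ for uniform $x$. The set $S$ is independent of the walk, and the breaks involve at most $b(w)$ distinct entities. The accuracy is therefore at least
$$\Pr\big(f_{\tilde w}(x)\text{ is defined}\big)-O(1/\log n)\ge\delta^{\,b(w)}-O(1/\log n).$$

**Part (b).** Cut $w$ at its positive breaks into at most $k$ nonempty segments. Each cut lies between two letters of sign $+$, so it creates no break at the new ends. The breaks of the segments are therefore exactly the negative breaks of $w$.

Let a demonstration list the endpoints of the successive segments. To generate its $j$-th token, the model applies a matrix $\Theta^{(j)}$ to the input embedding of the most recent entity. Train each $\Theta^{(j)}$ as in Section 3, on the $j$-th step of the demonstrations.

Given the relations, the starting entity of each segment is uniform. So Theorem 1 applies to each segment, with identity letters inserted as in part (a). With probability at least $\delta^{\,b_-(w)}$, all entities at negative breaks lie in $S$. The probability that this occurs and the first wrong token is the $j$-th is $O(1/\log n)$. A union bound over the segments gives accuracy at least $\delta^{\,b_-(w)}-O(1/\log n)$, using fewer than $k$ intermediate tokens. ∎

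### B.3 Proof of Theorem 4

Fix a break $i$ and a permutation $\pi$ of $[N]$. Let both $\sigma$ and $\tau$ send $x_l^j$ to $x_l^{\pi(j)}$ for all $l>i$ and all $j$. At $l=i$, let only $\sigma$ act in this way if the break is positive, and only $\tau$ if it is negative. Both permutations fix all other tokens.

At a positive break, $x_i^j$ is the label of the $i$-th fact of its walk and occurs in the prompt of the $(i+1)$-st. At a negative break these roles are exchanged, for whichever of the two facts exist. So the relabeling fixes the facts at steps $1,\dots,i$, and it permutes the facts at each later step according to $\pi$. It also fixes all other examples. Since the list is uniformly shuffled, $\mathcal D^{\sigma,\tau}$ and $\mathcal D$ have the same law.

A break at $0$ or at $k$ is negative. Hence $\sigma$ fixes every $x_0^j$, and $\tau$ sends $x_k^{j'}$ to $x_k^{\pi(j')}$. By Lemma 1, permuting the stated vector by $\pi$ preserves its law, so the vector is exchangeable. Its entries sum to at most $1$, and the remaining claims follow. ∎

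### B.4 Proof of Proposition 1

Write $\bar x$ for the last token of a name $x$, and let a permutation $\tau$ of $[n]$ act on names through their last tokens. Under teacher forcing, the last token of a fact's answer occurs only as a label in that answer's examples, and $\tau$ fixes the earlier tokens of the answer. Applying $\tau$ to the labels therefore turns the examples of $f_r$ into exactly the examples of $\rho_r=\tau f_r$. The $\rho_r$ are again independent uniform permutations, independent of $(S,\tau)$, and (12) still holds.

Follow Appendix B.1 with $Z$ the set of last tokens on the demonstration walks. Repeats, and membership in $S$, $Z$ and $U$, now refer to last tokens. The probability of a first repeat at step $j$ is at most
$$\frac{j|\mathcal P|}{n|\mathcal P|-k}\le\frac j{n-k}.$$
Each $\bar x_i$ is uniform on $[n]$ given the training set. So the bounds for the first three events are unchanged.

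In the switching, let $t$ be the first intermediate step that emits $\tau\bar x_i$, or $Q+1$ if there is none. Let $z$ range over last tokens, and put $\tau'=\tau\circ(\bar x_i\ z)$. Let $o_{Q+1}$ denote the whole emitted answer. If $t=Q+1$, this answer is the same under $\omega$ and $\omega'$, because both permutations fix all its tokens before the last.

The last tokens along the walk are distinct, so $\tau'$ still agrees with $\tau$ on $x_l$ for every $l\ne i$. The reconstruction thus recovers $\bar x_i$ and $\tau\bar x_i$, and the switching is injective. Finally, exactly $N|\mathcal P||\mathcal T|$ of the $n|\mathcal P||\mathcal T|$ outcomes have $\bar x_i\in U$. The factor $|\mathcal P|$ cancels in the counting step, which gives (11) and the stated bound. ∎
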